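# Mobility edge, multifractal exponents and Berry–Robnik statistics in the high-connectivity Laplacian ensemble of heterogeneous networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the $N\times N$ Gaussian ensemble proposed by da Silva, Tapias, Sollich and Metz for the Laplacian of a highly connected network. The couplings have zero mean, and the rescaled degrees follow a gamma law of variance $1/\gamma$. For $\gamma<1/2$ we prove that there is a mobility edge at $|\lambda|\asymp N^{-1/(2\gamma+1)}$. Well inside it, a typical eigenvector sits on a single node and the level statistics are Poisson. Well outside it, and still for $\lambda\to0$, a typical eigenvector occupies of order $N|\lambda|^{2\gamma+1}$ nodes and the statistics are GOE. We find the limit law of the eigenvector weights at the edge and, for every $\gamma$, the multifractal exponents $\tau(q)$, $q>0$, on every scale $|\lambda|=N^{-a}$. The exponents previously predicted for $\gamma<1/2$ hold at the edge but fail for the eigenvectors nearest to zero. At $\gamma=1/2$, localized and extended eigenvectors coexist, and the eigenvalues around zero converge to a superposition of independent GOE and Poisson processes of equal density.

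## 1 Introduction

Differences between the degrees of a network can localize its eigenvectors without any help from geometry. Metz and Silva [2,3] solved the resolvent equations of highly connected networks with a finite relative degree variance. They found that strong degree fluctuations make the spectral density of the adjacency matrix diverge at zero. Tapias and Sollich [4] traced this divergence to eigenvectors on nodes of low degree and called the mechanism statistical localization.

Da Silva, Tapias, Sollich and Metz [1] extended this analysis to the Laplacian. For random couplings they predicted a localization transition of the eigenvectors at $\lambda=0$, located at $\gamma=1/2$. Their multifractal exponents rest on the ansatz that squared eigenvector components are distributed like the local density of states (LDoS). At small $\gamma$ their numerical data deviate from these exponents, which they attributed to finite size. They also suggested a study of level statistics. Baron and Rogers [5] have since developed the cavity approach to multifractality in weighted networks.

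The related rigorous results concern other regimes. Huang and Landon [6] proved GOE bulk statistics for Erdős–Rényi Laplacians. Buc-d'Alché and Knowles [7] proved semilocalization near the spectral edge of inhomogeneous adjacency matrices. Much is known about the Rosenzweig–Porter model and its generalizations, in which all couplings have the same variance [8–11].

The closest calculation is that of Truong and Ossipov [12]. They applied supersymmetry to a diagonal matrix plus a GUE matrix with a rank-one variance profile, and obtained the moments of Gaussian components with Lorentzian variances. Their formula describes extended states, and they expected it to break down at localization. In the present problem the row variances are not bounded below, and the level spacing can be much smaller than $1/N$.

In this work we ask how far from zero the localized phase reaches, and what the spectrum looks like at $\gamma=1/2$. We answer both questions for the ensemble diagonalized in [1], with couplings of zero mean.

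The answers come from comparing two scales. A node of rescaled degree $\kappa$ produces a resonance of width of order $\kappa$, and it keeps an eigenvector to itself when this width is below the level spacing. For $\gamma<1/2$ the resonances near $\lambda$ have $\kappa\asymp\lambda^2$, which gives a mobility edge. For $\gamma=1/2$ the variable $\ln\kappa$ is spread uniformly, so narrow and broad resonances occur at the same eigenvalue. The result is the superposition of spectra that Berry and Robnik [13] proposed for systems with a mixed phase space.

Section 2 defines the model, and Section 3 describes the eigenvector distribution near zero. Section 4 states and proves the three main theorems, and Section 5 concludes. Four appendices prove the supporting statements.

## 2 The Laplacian ensemble and its spectral observables

Fix $\gamma>0$. Let $\kappa_1,\dots,\kappa_N$ be independent with density $\nu(\kappa)=c_\gamma\kappa^{\gamma-1}e^{-\gamma\kappa}$, where $c_\gamma=\gamma^\gamma/\Gamma(\gamma)$. With independent standard Gaussians $g_i$ and $g_{ij}=g_{ji}$, set

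$$L_{ij}=\delta_{ij}\sqrt{\kappa_i}\,g_i-(1-\delta_{ij})\sqrt{\kappa_i\kappa_j/N}\,g_{ij}.\tag{1}$$

This is the asymptotic Laplacian of [1, Section 4] with $J_0=0$ and $J_1=1$. Other values $J_1>0$ only rescale it. As in [1], its rows sum to zero only on average.

Throughout we condition on $N^{-\ln N}\le\kappa_i\le\sqrt N$ for all $i$, and write $\nu_N$ for the conditioned density. This changes probabilities and expected eigenvalue counts by less than any power of $N$.

Let $(\lambda_\mu,\psi_\mu)$ be the eigenvalues and unit eigenvectors of $L$, and let $K=\operatorname{diag}(\kappa_i)$. The mean spectral density $\rho_N$ and the law $\mathbb P_\lambda$ of a *typical eigenvector at $\lambda$* are defined by

$$\mathbb E\sum_\mu F(\lambda_\mu,\psi_\mu,K)=N\int\rho_N(\lambda)\,\mathbb E_\lambda F(\lambda,\psi,K)\,d\lambda .\tag{2}$$

Eigenvectors are taken up to sign, and Eq. (7) below defines these objects for each $\lambda$. We put $I_q=\sum_i|\psi_i|^{2q}$. The multifractal exponent $\tau(q)$ is the limit of $-\ln I_q/\ln N$.

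We call a sequence $\lambda=\lambda_N$ *admissible* if $\lambda\to0$ and $|\lambda|\ge N^{-C}$ for some $C$. Statements that hold along every such sequence are uniform, so they can be integrated in (2). For random quantities, $\asymp$, $O$ and $o$ are meant in probability. The centred Gaussian density of variance $\kappa$ is denoted by $\varphi_\kappa$.

Set

$$\theta=\gamma+\tfrac12,\qquad T=N|\lambda|^{2\theta}.$$

Define $b>0$ by $\mathbb E[\kappa/(g^2+b^2\kappa)]=1$, where $\kappa\sim\nu$ and $g$ is an independent standard Gaussian. The spectral density near zero will turn out to be

$$\rho_0(\lambda)=\begin{cases}A|\lambda|^{2\gamma-1},&\gamma<1/2,\\[2pt] \pi^{-1}\ln(1/|\lambda|),&\gamma=1/2,\\[2pt] \dfrac b\pi\,\mathbb E\dfrac1{g^2+b^2\kappa},&\gamma>1/2,\end{cases}\qquad A=\frac{(\gamma/2)^\gamma\,\Gamma(\frac12-\gamma)}{\sqrt\pi\,\Gamma(\gamma)}.\tag{3}$$

The *unfolded spectrum at $\lambda$* is the point process

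$$\Big\{N\int_\lambda^{\lambda_\mu}\rho_0\ :\ |\lambda_\mu|<1\Big\}.\tag{4}$$

## 3 The eigenvector distribution near zero

### 3.1 Reduction to a deformed GOE matrix

Let $W$ be an independent GOE matrix, with $\mathbb EW_{ij}^2=(1+\delta_{ij})/N$. Given $K$, let $\varepsilon_i$ be independent centred Gaussians of variance $\kappa_i'=\kappa_i-2\kappa_i^2/N$. A comparison of variances shows that $L$ can be realized as

$$L-\lambda=K^{1/2}\big(V(\lambda)-W\big)K^{1/2},\qquad V(\lambda)=\operatorname{diag}(v_i),\quad v_i=\frac{\varepsilon_i-\lambda}{\kappa_i}.\tag{5}$$

An eigenvector at $\lambda$ is therefore proportional to $K^{-1/2}x$, where $x$ is a null vector of $V(\lambda)-W$. Zero is an ordinary bulk point of this last matrix, even when $\rho_N$ diverges.

For a deterministic diagonal matrix $V$, define a measure on the unit sphere by

$$\mu_V(dx)=c_N\,e^{-\frac N2\|Vx\|^2+\frac N4\langle x,Vx\rangle^2}D(x)\,dx,\qquad D(x)=\mathbb E\big|\langle x,\operatorname{adj}(V-W)x\rangle\big|,\tag{6}$$

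where $c_N=2^{-3/2}(N/2\pi)^{N/2}$. For diagonal $B$ and $F\ge0$ even in $x$,

$$\mathbb E\sum_{(u,\pm x):\,(V+uB-W)x=0}F(u,x)=\int du\int F(u,x)\,|\langle x,Bx\rangle|\,\mu_{V+uB}(dx).\tag{7}$$

This is the Kac–Rice formula [14, Chapter 6] for the smooth Gaussian field $(u,x)\mapsto(V+uB-W)x$. Indeed, $Wx$ has the nondegenerate covariance $(I+xx^{\mathsf T})/N$ and is independent of the compression of $W$ to $x^\perp$. At a zero, the Jacobian is $\langle x,Bx\rangle$ times the determinant of the compression of $V+uB-W$. That determinant equals $\langle x,\operatorname{adj}(V+uB-W)x\rangle$. A complex eigenpair formula of this kind is used in [11].

Taking $B=-I$ shows that the total mass $R(V)$ of $\mu_V$ is the mean eigenvalue density of $V-W$ at zero. By [15, Theorem 1], any deterministic symmetric matrix plus $W$ has on average at most $CN|J|$ eigenvalues in an interval $J$. Since $R$ is continuous,

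$$R(V)\le CN\quad\text{for every }V.\tag{8}$$

Let $m_V(w)=N^{-1}\operatorname{tr}(V-w)^{-1}$ and $s(w)=\mathbb E(g/\sqrt\kappa-w)^{-1}$, so that $s(ib)=ib$. Put

$$d(V)=\sup_{\operatorname{Im}w\ge b/2}|m_V(w)-s(w)|.$$

We call $V$ *regular* if $d(V)\le d_0$, where $d_0$ is a small constant fixed in Appendix A. In that case $m_V$ has a fixed point $\omega_V=ib+O(d(V))$.

Let $Z$ be a standard Gaussian vector, and let $\zeta$ be independent with density $\frac12e^{-|\zeta|}$. Define

$$y_i=\frac{Z_i}{|v_i-\omega_V-\zeta/\sqrt N|},\qquad\text{so that}\qquad y_i^2=\frac{e^{O(\Delta)}Z_i^2}{v_i^2+b^2},\quad \Delta=d(V)+\frac{|\zeta|}{\sqrt N}.\tag{9}$$

The implied constant in (9) is deterministic and independent of $i$.

**Proposition 1.** *For regular $V$ and large $N$ there is a function $h_V(\zeta,Z)\ge0$ such that*

$$\int\Psi\,d\mu_V=\mathbb E[h_V\Psi(y)]$$

*for every even $\Psi\ge0$ that is homogeneous of degree two. For each $k\ge1$, the variable $h_Ve^{k|\zeta|}$ is bounded in $L^k$, uniformly in $N$ and $V$.*

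The proof is in Appendix A. For diagonal $B$, put $\beta_i=B_{ii}/(v_i^2+b^2)$. Proposition 1, Eq. (9) and the Cauchy–Schwarz inequality give

$$\int|\langle x,Bx\rangle|\,d\mu_V\le C\Big[\Big|\sum_i\beta_i\Big|+\Big(\sum_i\beta_i^2\Big)^{1/2}+\big(d(V)+N^{-1/2}\big)\sum_i|\beta_i|\Big].\tag{10}$$

By (7), this bounds the rate at which eigenvalues cross zero when $V$ moves in the direction $B$.

The next statement, proved in Appendix B, is our only use of universality. We write $\mathrm{Sine}_1$ for the bulk limit process of the GOE.

**Proposition 2.** *Let $\lambda\to0$ and $V=V(\lambda)$.*

*(a) For each $\eta>0$, $\mathbb P(d(V)>\eta)\le Ce^{-cN}$. The law of $v_i$ converges in total variation to that of $g/\sqrt\kappa$.*

*(b) Multiply the eigenvalues of $V-W$ by $Nb/\pi$. Their conditional law given $(\kappa,\varepsilon)$ converges in probability to $\mathrm{Sine}_1$ of unit density.*

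*(c) $\mathbb ER(V)/N\to b/\pi$.*

### 3.2 The local density of states

The role of the LDoS is played by $(b/\pi)\ell_i$, where

$$\ell_i=\frac1{\kappa_i(v_i^2+b^2)}=\frac{\kappa_i}{(\varepsilon_i-\lambda)^2+b^2\kappa_i^2}.$$

Put $X_i=\ell_iZ_i^2$ and $S=\sum_iX_i$. We drop the index when discussing a single node.

For $\gamma<1/2$, let $\Pi$ be the image of the measure $c_\gamma u^\gamma\varphi_u(1)\varphi_1(z)\,du\,dv\,dz$ on $(0,\infty)\times\mathbb R^2$ under the map $(u,v,z)\mapsto z^2/[u(v^2+b^2)]$. Its first two moments are

$$\Pi_1=\frac{\pi A}b,\qquad \Pi_2=\frac{3\pi(1-2\gamma)A}{2b^3}.\tag{11}$$

**Lemma 3.** *Let $\lambda$ be admissible.*

*(a) We have $(b/\pi)\mathbb E\ell\sim\rho_0(\lambda)$. Under the law reweighted by $\ell/\mathbb E\ell$, the variable $v$ converges in total variation to an absolutely continuous law. Under the same law:*

- *$\kappa\asymp\lambda^2$ if $\gamma<1/2$;*
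- *$\ln\kappa/\ln\lambda^2$ converges to the uniform law on $[0,1]$ if $\gamma=1/2$;*
- *$\kappa\asymp1$ if $\gamma>1/2$.*

*(b) For $t\ge1$, $\mathbb P(\ell>t)\le Ct^{-\theta}e^{-c\lambda^2t}$. For $1\le t\le\lambda^{-2}$, $\mathbb P(\ell>t)\ge ct^{-\theta}$.*

*(c) If $\gamma<1/2$ and $\phi$ is continuous with $|\phi(t)|\le C(t+t^4)$, then $|\lambda|^{-2\theta}\,\mathbb E\phi(\lambda^2X)\to\int\phi\,d\Pi$.*

The proof is in Appendix C.

### 3.3 The law of a typical eigenvector

Introduce a distinguished node $o$ through the probability measure

$$\hat{\mathbb P}(\mathcal A,\ o=i)=\mathbb E[X_i;\mathcal A]/\mathbb ES .$$

Under $\hat{\mathbb P}$, the node $o$ is uniform and its variables are reweighted by $X/\mathbb EX$. All other nodes keep their original independent laws. Let $h=h_{V(\lambda)}$ when $V(\lambda)$ is regular and $h=0$ otherwise, and put $\tilde{\mathbb P}=h\,\hat{\mathbb P}/\hat{\mathbb E}h$.

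**Proposition 4.** *Let $\lambda$ be admissible. Then $\rho_N(\lambda)\sim\rho_0(\lambda)$, and the following hold.*

*(a) Up to $o(1)$ in total variation, $\mathbb P_\lambda$ is the law under $\tilde{\mathbb P}$ of a pair $(\psi,K)$ with*

$$\psi_i^2=(1+o(1))\,X_i/S\quad\text{uniformly in }i.$$

*(b) For every event $\mathcal A$, $\tilde{\mathbb P}(\mathcal A)\le C\,\hat{\mathbb P}(\mathcal A)^{1/2}$.*

*(c) Let $F_0,F_1$ be $[0,1]$-valued functions of the variables of one node, possibly depending on $N$, with $N(1-F_1)\le CX/\mathbb EX$. Then $\Phi=F_0(o)\prod_{i\ne o}F_1(i)$ satisfies $\tilde{\mathbb E}\Phi-\hat{\mathbb E}\Phi\to0$.*

The proof is in Appendix D. Gaussian components with Lorentzian variances are familiar from [9,12,16]. A Gaussian vector that is reweighted by its squared norm and then normalized has the law known as the Scrooge or GAP measure [17,18]. Here the reweighting creates the node $o$, on which the eigenvector may localize.

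## 4 Results for heterogeneous degrees

By Proposition 4(a,b), statements in probability can be proved for the weights $X_i/S$ under $\hat{\mathbb P}$. We do so without further comment. Lemma 3(a) shows that $X_o\asymp1/\kappa_o$.

### 4.1 The mobility edge

**Theorem 1.** *Let $\gamma<1/2$ and let $\lambda$ be admissible. The following hold under $\mathbb P_\lambda$.*

*(a) If $T\to0$, there is a node $o$ with $\kappa_o\asymp\lambda^2$ and $1-\psi_o^2\asymp T^{1/\theta}$.*

*(b) If $T\to\infty$, then in probability*

$$T\,I_2\to\frac{3(1-2\gamma)}{2\pi bA}.$$

*(c) Suppose $T\to T_0\in(0,\infty)$. Let $Y_1>Y_2>\cdots$ be a Poisson process of intensity $T_0\Pi$, with sum $\Sigma$, and reweight its law by $\Sigma/\mathbb E\Sigma$. Then the decreasing rearrangement of $(\psi_i^2)$ converges in law, in $\ell^1$, to $(Y_j/\Sigma)_{j\ge1}$.*

*Proof.* (a) Here $\theta<1$. Lemma 3(b) gives $\max_{i\ne o}\ell_i=O(N^{1/\theta})$ and $\mathbb E[\ell;\ell\le t]\le Ct^{1-\theta}$. Markov's inequality then yields $\sum_{i\ne o}X_i=O(N^{1/\theta})$.

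Since $N^{1/\theta}\ll\lambda^{-2}$, the lower bound in Lemma 3(b) applies. For each small $\eta>0$, some $X_i$ with $i\ne o$ exceeds $\eta N^{1/\theta}$ with probability at least $1-e^{-c\eta^{-\theta}}$. Hence $\sum_{i\ne o}X_i\asymp N^{1/\theta}$, whereas $X_o\asymp\lambda^{-2}$. Their ratio is of order $T^{1/\theta}$.

(b) For $k=1,2$, Lemma 3(c) shows that $\sum_{i\ne o}(\lambda^2X_i)^k$ has mean $(1+o(1))T\Pi_k$ and variance $O(T)$. The node $o$ adds $O(1)$. Therefore $TI_2\to\Pi_2/\Pi_1^2$, and (11) gives the constant.

(c) Let $f\ge0$ be continuous with compact support in $(0,\infty)$. Since $N\lambda^2\mathbb EX\to T_0\Pi_1$, Proposition 4(c) applies with $F_0=F_1=e^{-f(\lambda^2X)}$. Together with Lemma 3(c), it gives

$$\tilde{\mathbb E}\,e^{-\sum_if(\lambda^2X_i)}\to\frac1{\Pi_1}\int te^{-f(t)}\,\Pi(dt)\ \exp\Big(-T_0\int(1-e^{-f})\,d\Pi\Big).$$

By the Mecke formula, this is the Laplace functional of the reweighted Poisson process.

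The sum $\lambda^2S$ is tight. Under $\hat{\mathbb P}$, the expected sum of the points below $\eta$ has upper limit at most $\eta+T_0\int_0^{2\eta}t\,\Pi(dt)$, which tends to zero with $\eta$. So the ordered points converge in $\ell^1$, and we may divide by their sum. ∎

The mobility edge thus lies at $|\lambda|\asymp N^{-1/(2\gamma+1)}$. By (3), it encloses of order $N^{1/(2\gamma+1)}$ eigenvalues.

### 4.2 Multifractal exponents

**Theorem 2.** *Let $|\lambda|=N^{-a+o(1)}$ with $0<a<\infty$, and let $q>0$. Under $\mathbb P_\lambda$, the variable $-\ln I_q/\ln N$ converges in law to the following $\tau(q)$.*

*If $a\le1/(2\theta)$, then for every $\gamma$,*

$$\tau(q)=q-1+2a\big[q(1-\theta)_+-(q-\theta)_+\big].\tag{12}$$

*If $a>1/(2\theta)$, then*

$$\tau(q)=\begin{cases}\min\{0,\ 2aq-1\},&\gamma<1/2,\\ \min\{0,\ q\max(1,2aU)-1\},&\gamma=1/2,\\ \min\{q-1,\ q(1-1/\theta)\},&\gamma>1/2,\end{cases}\tag{13}$$

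*where $U$ is uniform on $[0,1]$.*

*Moreover, for $\gamma=1/2$, $\max_i\psi_i^2$ converges in law to a variable that equals $1$ with probability $(1-\frac1{2a})_+$ and $0$ otherwise.*

*Proof.* Put $t_N=\min(N^{1/\theta},\lambda^{-2})$. We claim that

$$\sum_{i\ne o}X_i^q=N^{1+o(1)}\,t_N^{(q-\theta)_+}.\tag{14}$$

By Lemma 3(b), $\max_{i\ne o}\ell_i\le t_N\ln^2N$ with probability tending to one. Also $\mathbb E[\ell^q;\ell\le t]\le Ct^{(q-\theta)_+}\ln t$ for $t\ge2$. Markov's inequality gives the upper bound in (14).

For the lower bound, take $t=1$ or $t=t_N/\ln N$. In both cases $Nt^{-\theta}\to\infty$, so with high probability at least $cNt^{-\theta}$ nodes have $X_i>t$. This proves (14).

Next, $X_o=N^{u+o(1)}$, with $u=2a$ for $\gamma<1/2$ and $u=0$ for $\gamma>1/2$. For $\gamma=1/2$ we have $u=2a\ln\kappa_o/\ln\lambda^2$, which converges in law to $2aU$ under $\hat{\mathbb P}$. It also does so under $\tilde{\mathbb P}$, by Proposition 4(c) with $F_1=1$. Consequently $\sum_iX_i^q=N^{e(q)+o(1)}$, where

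$$e(q)=\max\big\{uq,\ 1+\min(2a,1/\theta)\,(q-\theta)_+\big\}.$$

The identity $\tau(q)=q\,e(1)-e(q)$ now gives (12) and (13).

Finally let $\gamma=1/2$. Lemma 3(b) gives $\max_{i\ne o}X_i=O(N)$. It also gives $\liminf_N\mathbb E\min(X,M)\ge c\ln M$ for fixed $M$, so $N^{-1}\sum_{i\ne o}X_i\to\infty$. Hence no node other than $o$ carries a nonvanishing weight. By (14), the weight of $o$ tends to one if $2aU>1$ and to zero if $2aU<1$. ∎

At $\gamma=1/2$ and $a>1/2$, the exponents therefore remain random as $N\to\infty$.

### 4.3 Level statistics

For $p\in[0,1]$, let $\mathcal B_p$ be the union of a $\mathrm{Sine}_1$ process of density $p$ and an independent Poisson process of density $1-p$.

**Theorem 3.** *Let $\lambda\to0$, where $\lambda=0$ is allowed. The unfolded spectrum (4) converges in law to $\mathcal B_p$ in each of the following cases. For $\gamma=1/2$ we assume that $\ln(1/|\lambda|)/\ln N\to a\in(0,\infty]$.*

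| Degrees | Position in the spectrum | $p$ |
|---|---|---|
| $\gamma>1/2$ | any $\lambda\to0$ | $1$ |
| $\gamma<1/2$ | $T\to\infty$ | $1$ |
| $\gamma<1/2$ | $T\to0$ | $0$ |
| $\gamma=1/2$ | $a\le1/2$ | $1$ |
| $\gamma=1/2$ | $1/2\le a\le1$ | $1/(2a)$ |
| $\gamma=1/2$ | $a\ge1$, including $\lambda=0$ | $1/2$ |

The value of $p$ stops changing at $a=1$ because the observation window itself has length $N^{-1+o(1)}$.

Fix $t>0$ and let $J=[\lambda,\lambda+|J|)$ satisfy $N\int_J\rho_0=t$. Put $\xi_i=\varepsilon_i+b\kappa_i\mathcal C_i$, where the $\mathcal C_i$ are independent standard Cauchy variables. Given $(\kappa_i,\varepsilon_i)$, the density of $\xi_i$ at $\lambda'$ is $(b/\pi)\ell_i(\lambda')$. The next lemma, proved in Appendix C, separates broad resonances from narrow ones.

**Lemma 5.** *In each case of Theorem 3 there is a cutoff $k=k_N\in(0,\infty]$, independent of $t$, such that $|J|/k\to0$ and*

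$$N\,\mathbb P(\xi\in J,\ \kappa>k)\to pt,\tag{15}$$

$$N\,\mathbb P(\varepsilon\in J,\ \kappa\le k)\to(1-p)t,\tag{16}$$

$$N\,\mathbb P\big(\mathbf 1_J(\xi)\ne\mathbf 1_J(\varepsilon),\ \kappa\le k\big)\to0.\tag{17}$$

*Proof of Theorem 3.* Write $V=V(\lambda)$, and let $n(V')$ be the number of negative eigenvalues of $V'-W$. By (5) and Sylvester's law of inertia, $L$ has $n(V-|J|K^{-1})-n(V)$ eigenvalues in $J$. Put $\sigma=\pi pt/(bN)$. We show that, with probability tending to one,

$$n(V-|J|K^{-1})=n(V-\sigma)+\#\{i:\kappa_i\le k,\ \varepsilon_i\in J\}.\tag{18}$$

To do so we condition on $(\kappa,\varepsilon)$ and connect $V-\sigma$ to $V-|J|K^{-1}$ by a path along which an eigenvalue is unlikely to cross zero.

*Broad resonances.* First follow the straight segment from $V-\sigma$ to $V-|J|K^{-1}\mathbf 1_{\kappa>k}$. Every entry stays within $\sigma+|J|/k=o(1)$ of $v_i$. Hence $d=o(1)$ along the segment. The coefficients in (10) are, uniformly, $1+o(1)$ times

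$$\beta_i=\frac{\sigma}{v_i^2+b^2}-|J|\,\ell_i\,\mathbf 1_{\kappa_i>k}.$$

These variables are independent and bounded by a deterministic $o(1)$. We have $\mathbb E(v^2+b^2)^{-1}\to1$. For $\kappa>k$, the function $\ell$ varies over $J$ by a factor $1+o(1)$. So (15) gives $N\mathbb E\beta_i\to0$ and $N\mathbb E|\beta_i|=O(1)$.

It follows that $\sum\beta_i^2\to0$, $\sum\beta_i\to0$ and $\sum|\beta_i|=O(1)$ in probability. By (7) and (10), the conditional expected number of crossings tends to zero in probability.

*Narrow resonances.* Now move each entry with $\kappa_i\le k$ from $v_i$ to $v_i-|J|/\kappa_i$, one at a time. If $\varepsilon_i\notin J$, move it directly. If $\varepsilon_i\in J$, increase it to $+\infty$ and then bring it up from $-\infty$.

The minor without node $i$ is almost surely invertible. By the Schur complement formula, each jump from $+\infty$ to $-\infty$ therefore raises $n$ by exactly one.

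An entry moves by more than $\sqrt{|J|}$ only if $\kappa_i<\sqrt{|J|}$ or $\varepsilon_i\in J$. There are $o(N)$ such entries, so with high probability the whole path is regular. By (7) and (10), the expected number of crossings caused by node $i$ is then at most $C\int|dv|/(v^2+b^2)$, taken along its route. For either route this integral equals

$$\frac\pi b\,\mathbb P\big(\mathbf 1_J(\xi_i)\ne\mathbf 1_J(\varepsilon_i)\ \big|\ \kappa_i,\varepsilon_i\big).$$

The sum over the moved entries tends to zero by (17). This proves (18).

Intervals to the left of $\lambda$ are treated in the same way, and (18) holds simultaneously for finitely many $t$. By Proposition 2(b), the counts $n(V-\sigma)-n(V)$ converge to those of $\mathrm{Sine}_1$ of density $p$, conditionally on $(\kappa,\varepsilon)$. The last term of (18) depends only on $(\kappa,\varepsilon)$. By (16), it converges to the counts of a Poisson process of density $1-p$. The two limits are therefore independent. ∎

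### 4.4 The eigenvectors nearest to zero

The numerical exponents in [1] are computed from a fixed number of eigenvectors around zero. Our results determine their limit.

**Corollary.** *Fix $j\ge1$ and $q>0$, and take the eigenvector whose eigenvalue is $j$-th smallest in modulus. In probability,*

$$-\frac{\ln I_q}{\ln N}\to\begin{cases}\min\{0,\ q/\gamma-1\},&\gamma<1/2,\\ \min\{q-1,\ q(1-1/\theta)\},&\gamma>1/2.\end{cases}\tag{19}$$

*For $\gamma<1/2$, its largest squared component tends to one.*

*Proof.* Apply Theorem 3 at $\lambda=0$. With probability close to one when $M$ is large, the unfolded eigenvalue has modulus in $[1/M,M]$. This range contains $O(M)$ eigenvalues on average. It corresponds to $a=1/(2\gamma)$ for $\gamma<1/2$ and to $a=1$ for $\gamma>1/2$, and both values exceed $1/(2\theta)$. By (2) and Theorems 1 and 2, the expected number of eigenvectors in this range that violate the conclusions by a fixed amount tends to zero. ∎

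For $\gamma>1/2$, Eq. (19) proves the prediction of [1, Section 4.2.2]. For $\gamma<1/2$, the prediction there is $\min\{0,q/\theta-1\}$. By Theorem 2, this is the correct answer at the mobility edge $a=1/(2\theta)$. It differs from (19) for every $0<q<\theta$, so a discrepancy persists as $N\to\infty$. The first line of (19) is instead the formula proposed for the adjacency matrix in [4].

The difference comes from the normalization. The ansatz of [1] normalizes the power-law tail of the LDoS to total weight one. Inside the mobility edge, that tail carries only a weight of order $T^{1/\theta}$, and the rest sits on the node $o$.

## 5 Summary and conclusions

We have described the centre of the spectrum of the ensemble (1). For $\gamma<1/2$, localized eigenvectors fill a window of width $N^{-1/(2\gamma+1)}$, which lies between regions with GOE statistics. As $\gamma$ increases through $1/2$, the statistics at zero pass from Poisson to GOE through a Berry–Robnik process with equal weights. The proofs use only first moments of zero crossings and universality at an ordinary bulk point.

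Two questions remain open. We have not determined the level statistics exactly at the mobility edge for $\gamma<1/2$. We have also not treated couplings of nonzero mean or exactly vanishing row sums.

Our theorems concern (1) and do not describe graphs of finite mean degree $c$. The localized states found here sit on rescaled degrees below $1/N$, whereas such a graph has no nonzero rescaled degree below $1/c$.

## Appendix A. Proof of Proposition 1

**The fixed point.** With $\chi(u)=\mathbb Ee^{-u^2/(2\kappa)}>0$, we have $s(w)=i\int_0^\infty e^{iuw}\chi(u)\,du$. Hence $|s'(w)|\le|s'(i\operatorname{Im}w)|$. Moreover,

$$|s'(ib)|<\mathbb E\,|g/\sqrt\kappa-ib|^{-2}=1.$$

Choose $\delta\in(0,b/4)$ with $|s'|\le1-2\delta$ on $\operatorname{Im}w\ge b-\delta$, and put $d_0=\delta^2$.

For regular $V$, Cauchy's estimate gives $|m_V'|\le1-\delta$ on that half-plane. Also $m_V$ maps the disc $|w-ib|\le\delta$ into itself. Its fixed point $\omega_V$ satisfies $|\omega_V-ib|\le d(V)/(2\delta)$. Taking imaginary parts in $m_V(\omega_V)=\omega_V$ gives

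$$\sum_i|v_i-\omega_V|^{-2}=N.\tag{A.1}$$

**The representation.** Write $r=\operatorname{Re}\omega_V$, $t=r+\zeta/\sqrt N$ and $\omega=t+i\operatorname{Im}\omega_V$. A Gaussian integral shows that the exponential in (6) is proportional to

$$\int e^{-Nt^2/2-NQ/2}\,dt,\qquad Q=\sum_i|v_i-\omega|^2x_i^2 .$$

For fixed $t$, the direction $x=y/\|y\|$ has density $Q^{-N/2}\prod_i|v_i-\omega|$ with respect to the uniform law on the sphere. Also $Q=\|Z\|^2/\|y\|^2$. Therefore

$$\int\Psi\,d\mu_V\propto\int e^{NH(t)}\,\mathbb E_Z\big[(Qe^{1-Q})^{N/2}D(x)\Psi(x)\big]\,dt,$$

where

$$H(t)=-\frac{t^2}2-\frac1N\sum_i\ln|v_i-\omega|.$$

The bracket depends only on $Z/\|Z\|$. We may thus multiply it by $\|Z\|^4$ at the cost of a constant. Since $D$ and $\Psi$ are homogeneous of degree two, the required identity holds with $h_V=a_Vh^0$ for some constant $a_V>0$, where

$$h^0=e^{|\zeta|+N(H(t)-H(r))}\;Q^2(Qe^{1-Q})^{N/2}\;\frac{D(y)}{\bar D(r)},\qquad \bar D(t)=\mathbb E_ZD(y).$$

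**Upper bounds.** We have $H'(r)=0$ and $H''=-1+\operatorname{Re}m_V'(\omega)\in[-2,-\delta]$. Thus

$$e^{-\zeta^2}\le e^{N(H(t)-H(r))}\le e^{-\delta\zeta^2/2}.\tag{A.2}$$

Also $Q^2(Qe^{1-Q})^{N/2}\le Q^3e^{1-Q}\le C$.

For a symmetric matrix $M$, let $M_t$ have entries $M_{ij}/(|v_i-\omega||v_j-\omega|)$. All $L^k$ norms, $k\ge1$, of a quadratic polynomial in Gaussian variables are comparable, with constants depending only on $k$ [19, Chapter 5]. Computing the $L^2$ norm gives

$$\|\langle y,My\rangle\|_{L^k(Z)}\asymp|\operatorname{tr}M_t|+\|M_t\|_{\rm HS}.$$

The entries of $M_t$ and $M_r$ differ by factors $e^{O(|\zeta|/\sqrt N)}$. Hence their Hilbert–Schmidt norms differ by at most such a factor, and

$$|\operatorname{tr}M_t-\operatorname{tr}M_r|\le\big(e^{C|\zeta|/\sqrt N}-1\big)\sqrt N\,\|M_r\|_{\rm HS}\le e^{C|\zeta|}\|M_r\|_{\rm HS}.$$

The same holds with $r$ and $t$ exchanged. Take $M=\operatorname{adj}(V-W)$, average over $W$ and use Minkowski's inequality. This yields

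$$\|D(y)\|_{L^k(Z)}\le C_k\bar D(t),\qquad ce^{-C|\zeta|}\le\frac{\bar D(t)}{\bar D(r)}\le Ce^{C|\zeta|}.\tag{A.3}$$

By (A.2) and (A.3), $h^0e^{k|\zeta|}$ is bounded in $L^k$.

**Normalization.** It remains to prove $a_V\le C$. Taking $\Psi(y)=\|y\|^2$ and using (8) gives $a_V\mathbb E[h^0\|y\|^2]\le CN$.

Let $|\zeta|\le1$. By (A.1), both $\|y\|^2$ and $\|Z\|^2$ have mean $N+O(\sqrt N)$ and variance $O(N)$. They both lie within $C_0\sqrt N$ of $N$, except on an event of probability $O(C_0^{-2})$. For large fixed $C_0$, this event carries at most half of $\bar D(t)$, by (A.3) and Cauchy–Schwarz. Outside it, $Q^2(Qe^{1-Q})^{N/2}\ge c$.

Together with the lower bounds in (A.2) and (A.3), this gives $\mathbb E[h^0\|y\|^2]\ge cN$. Hence $a_V\le C$. ∎

## Appendix B. Proof of Proposition 2

**(a)** The characteristic function of $v_i$ converges pointwise to $\chi$. It is bounded in modulus by the integrable function $2\chi(u/2)$. Hence the density of $v_i$ converges uniformly, and therefore in $L^1$. Its Stieltjes transform $s_N$ converges to $s$ uniformly on the closed upper half-plane.

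Let $\mathcal D$ be the Kolmogorov distance between the empirical law of the $v_i$ and their common law. Then

$$|m_V(w)-s_N(w)|\le\frac{\pi\mathcal D}{\operatorname{Im}w},\qquad \mathbb P(\mathcal D>\eta)\le2e^{-2N\eta^2},\tag{B.1}$$

where the second bound is the Dvoretzky–Kiefer–Wolfowitz inequality. This proves (a).

**(b)** We use the following case of the theorem of Landon, Sosoe and Yau [20, Theorem 2.2].

> Put $G=N^{-1/100}$ and $t=G^3$. Let $H_0$ be deterministic and symmetric, with $\|H_0\|\le N^C$ and $c\le\operatorname{Im}m_{H_0}(E+i\eta)\le C$ for $|E|\le G$ and $G^4\le\eta\le10$. Let $m_*$ be the solution of $m_*=m_{H_0}(tm_*)$ in the upper half-plane. After the eigenvalues are multiplied by $N\operatorname{Im}m_*/\pi$, the correlation functions of $H_0+\sqrt t\,W$ at zero converge vaguely to those of $\mathrm{Sine}_1$.

The theorem is stated there for diagonal $H_0$, which is no restriction by orthogonal invariance.

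Split $W$ into two independent GOE parts and take $H_0=V-\sqrt{1-t}\,W'$. Let $\mathcal R=(H_0-z)^{-1}$, $m=N^{-1}\operatorname{tr}\mathcal R$ and $\bar m=\mathbb E_{W'}m$. Gaussian integration by parts gives

$$\big(V-z-(1-t)\bar m\big)\,\mathbb E_{W'}\mathcal R=I+(1-t)\,\mathbb E_{W'}\big[(m-\bar m)\mathcal R+N^{-1}\mathcal R^2\big].$$

As a function of the underlying standard Gaussians, $m$ has Lipschitz constant $C/(N\eta^2)$, where $\eta=\operatorname{Im}z$. Hence

$$\bar m=m_V\big(z+(1-t)\bar m\big)+O(N^{-1}\eta^{-4}).$$

Now use Gaussian concentration on a net of values of $z$, together with (B.1). Outside an event of probability $O(N^{-5})$ we have $\|H_0\|\le N^C$ and, uniformly in the stated domain,

$$m=\bar m+o(1),\qquad \bar m=s\big(z+(1-t)\bar m\big)+o(1).$$

The function $s$ is bounded and continuous on the closed half-plane, and $\operatorname{Im}s>0$ there. So every limit point of $m$ as $z\to i\eta$, with $0\le\eta\le10$, solves $m=s(i\eta+m)$ and has positive imaginary part. Compactness gives the required bounds on $\operatorname{Im}m$.

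For $\eta=0$, the Schwarz lemma shows that the only solution is $ib$. Thus $m_{H_0}(tw)\to ib$ locally uniformly in $w$, and Rouché's theorem gives $m_*\to ib$. Apply the quoted theorem conditionally on $(\kappa,\varepsilon,W')$. Since $\mathrm{Sine}_1$ is determined by its correlation functions, (b) follows.

**(c)** For a smooth compactly supported $\phi$, the convergence of the one-point function gives

$$\frac1N\int\phi(u)\,\mathbb ER(V-u/N)\,du\to\frac b\pi\int\phi .$$

The exceptional event contributes only $O(N^{-4})$. Given $K$, the laws of $V$ and $V-u/N$ are Gaussian, with relative entropy at most $Cu^2N^{-2}\sum_i\kappa_i=o(1)$. By (8) and Pinsker's inequality, $\mathbb ER(V-u/N)-\mathbb ER(V)=o(N)$ locally uniformly in $u$. This proves (c). ∎

## Appendix C. Estimates for a single node

**Proof of Lemma 3.** (a) Weighted by $(b/\pi)\ell$, the pair $(\kappa,v)$ has density

$$\nu_N(\kappa)\,\varphi_{\kappa'}(\lambda+\kappa v)\,\frac{b/\pi}{v^2+b^2}.\tag{C.1}$$

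For $\gamma>1/2$, this is dominated by the integrable function $C\nu(\kappa)\kappa^{-1/2}/(v^2+b^2)$. It therefore converges in $L^1$ along any sequence $\lambda\to0$, and the limit has mass $\rho_0$.

For $\gamma\le1/2$ we use

$$|\varphi_{\kappa'}(\lambda+\kappa v)-\varphi_\kappa(\lambda)|\le C+C\min(\kappa^{-1/2},|v|).$$

Against the Cauchy density, the right side integrates to at most $C(1+|\ln\kappa|)$. So, up to $O(1)$ in $L^1$ and uniformly in $\lambda$, (C.1) is the product of $\nu_N(\kappa)\varphi_\kappa(\lambda)$ and the Cauchy density. For admissible $\lambda$ we may replace $\nu_N$ by $\nu$, because $\varphi_\kappa(\lambda)\le C/|\lambda|$.

For $\gamma<1/2$, the substitution $\kappa=\lambda^2u$ gives

$$\nu(\kappa)\varphi_\kappa(\lambda)\,d\kappa=|\lambda|^{2\gamma-1}c_\gamma u^{\gamma-1}\varphi_u(1)e^{-\gamma\lambda^2u}\,du,\tag{C.2}$$

and $\int c_\gamma u^{\gamma-1}\varphi_u(1)\,du=A$. For $\gamma=1/2$ and $0\le k\le1$,

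$$\int_k^\infty\nu(\kappa)\varphi_\kappa(\lambda)\,d\kappa=\int_k^\infty\frac{e^{-\kappa/2-\lambda^2/(2\kappa)}}{2\pi\kappa}\,d\kappa=\frac1{2\pi}\ln\frac1{\max(k,\lambda^2)}+O(1).\tag{C.3}$$

Since $\rho_0(\lambda)\to\infty$ in both cases, (a) follows.

(b) The event $\ell>t$ is the event $(\varepsilon-\lambda)^2+b^2\kappa^2<\kappa/t$. It forces $\kappa<1/(b^2t)$, which has probability $O(t^{-\gamma})$. Given such a $\kappa$, it also forces $|\varepsilon-\lambda|<\sqrt{\kappa/t}$, which has probability at most $Ct^{-1/2}e^{-\lambda^2/(4\kappa)}$. This gives the upper bound.

For the lower bound, restrict to $\frac14\le b^2t\kappa\le\frac12$ and $|\varepsilon-\lambda|<\sqrt{\kappa/(2t)}$. On this range $\lambda^2/\kappa$ is bounded, so the probability is at least $ct^{-\gamma}t^{-1/2}$.

(c) Multiply the density of $(u,v)=(\kappa/\lambda^2,v)$ by $|\lambda|^{-2\theta}$. The result converges pointwise to $c_\gamma u^\gamma\varphi_u(1)$ and is at most $Cu^{\gamma-1/2}$. This bound is integrable on $\{u(v^2+b^2)<1/t\}$, because $\theta>1/2$.

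Hence $|\lambda|^{-2\theta}\mathbb P(\lambda^2\ell>t)$ converges for every $t>0$ to the corresponding integral of the limit. By (b), it is at most $Ct^{-\theta}e^{-ct}$. Since $\theta<1$, dominated convergence and integration over $Z$ prove (c). ∎

**Proof of Lemma 5.** For $\gamma>1/2$, take $k=N^{-1/2}$. Here $|J|\asymp1/N$, and the convergence of (C.1) gives $N\mathbb P(\xi\in J)\to t$. Given $\kappa$, both $\xi$ and $\varepsilon$ have densities at most $C\kappa^{-1/2}$. So the nodes with $\kappa\le k$ contribute $O(k^{\gamma-1/2})=o(1)$, and (15)–(17) follow with $p=1$.

From now on let $\gamma\le1/2$, so that $N|J|\to0$. The comparison made after (C.1) shows that, uniformly over sets $\mathcal K$, both $N\mathbb P(\xi\in J,\kappa\in\mathcal K)$ and $N\mathbb P(\varepsilon\in J,\kappa\in\mathcal K)$ equal

$$N\int_J\int_{\mathcal K}\nu(\kappa)\varphi_\kappa(\lambda')\,d\kappa\,d\lambda'+o(1).\tag{C.4}$$

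For $\mathcal K=(0,\infty)$ this tends to $t$.

We claim that (17) follows once

$$N\,\mathbb P(\varepsilon\in J,\ \eta|J|<\kappa\le k)\to0\quad\text{for each }\eta>0.\tag{C.5}$$

By (C.4), it suffices to bound the event $\{\varepsilon\in J,\ \xi\notin J,\ \kappa\le k\}$. The points of $J$ within $\sqrt\eta\,|J|$ of its ends carry a fraction $O(\eta^c)$ of $\int_J\rho_0$. If $\varepsilon$ lies elsewhere in $J$ and $\kappa\le\eta|J|$, then $\xi\notin J$ requires $b|\mathcal C|\ge\eta^{-1/2}$. This has probability $O(\sqrt\eta)$. Letting $\eta\to0$ proves the claim.

*Case $\gamma<1/2$, $T\to\infty$.* Here $|J|\asymp\lambda^2/T$. Take $k=\lambda^2/\sqrt T$. By (C.2) and (C.4), the nodes with $\kappa\le k$ contribute $o(1)$. This gives (15), (16) and (C.5) with $p=1$.

*Case $\gamma<1/2$, $T\to0$.* Take $k=\infty$, so that (15) and (16) hold with $p=0$. From $N\int_J\rho_0=t$ we get

$$|J|\le C\max\big(|\lambda|^{1-2\gamma}/N,\ N^{-1/(2\gamma)}\big)=o(N^{-1/\theta}).$$

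The left side of (C.5) is at most $CN|J|(\eta|J|)^{\gamma-1/2}=C_\eta N|J|^\theta$, which tends to zero.

*Case $\gamma=1/2$.* Take $k=1/N$. Put $a'=\min(a,1)$ and $\Lambda=\sup_{\lambda'\in J}|\lambda'|$. The average of $\ln(\Lambda/|\lambda'|)$ over $J$ is bounded. It follows that

$$\ln(1/\Lambda)\sim a'\ln N,\qquad |J|\sim\frac{\pi t}{a'N\ln N}.$$

By (C.3) and (C.4), the nodes with $\kappa>k$ carry the fraction $\min(1,2a')/(2a')=p$ of the total. This gives (15) and (16). The left side of (C.5) is $O(N|J|\ln\ln N)=o(1)$. ∎

## Appendix D. Proof of Proposition 4

Apply (7) with $B=-K^{-1}$, conditionally on $(\kappa,\varepsilon)$. For $0\le F\le1$, this gives

$$N\rho_N(\lambda)\,\mathbb E_\lambda F=\mathbb E\int\langle x,K^{-1}x\rangle\,F\Big(\frac{K^{-1/2}x}{\|K^{-1/2}x\|},K\Big)\,\mu_{V(\lambda)}(dx).$$

By (8) and Proposition 2(a), irregular $V$ contribute at most $CN^{1+\ln N}e^{-cN}$. By Proposition 1 and (9), the remainder equals $\mathbb ES\cdot\hat{\mathbb E}[he^{O(\Delta)}F]$. Here $F$ is evaluated at $\psi\propto K^{-1/2}y$, for which $\psi_i^2=e^{O(\Delta)}X_i/S$.

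Given $(\kappa,\varepsilon,o)$, the measure $\hat{\mathbb P}$ reweights $(\zeta,Z)$ only by $Z_o^2$. Proposition 1 therefore shows that $he^{C|\zeta|}$ is bounded in $L^2(\hat{\mathbb P})$. Changing one node changes $d(V)$ by $O(1/N)$, so $\Delta\to0$ under $\hat{\mathbb P}$. Hence, uniformly in $F$,

$$\rho_N(\lambda)\,\mathbb E_\lambda F=\mathbb E\ell\,\big(\hat{\mathbb E}[hF]+o(1)\big).\tag{D.1}$$

**The limit of $\hat{\mathbb E}h$.** We have $\mathbb E[h\|y\|^2]=\mathbb ER(V)+o(1)$. On regular $V$, the variable $\|y\|^2/N$ tends to one in probability and is bounded in $L^4$. Proposition 2(c) thus gives $\mathbb Eh\to b/\pi$.

Let $\mathcal G$ be the $\sigma$-field generated by $(V,\zeta,Z)$, so that $h$ is $\mathcal G$-measurable. On $\mathcal G$, the density of $\hat{\mathbb P}$ with respect to $\mathbb P$ is

$$\bar f=\frac1N\sum_if_N(v_i,Z_i),\qquad f_N=\frac{\mathbb E[X\mid v,Z]}{\mathbb EX}.$$

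The law of $(v,Z)$ converges in total variation to a law with positive density. By Lemma 3(a), its reweighting by $f_N$ converges in total variation to an absolutely continuous law. So sets of vanishing probability also have vanishing $f_N$-mass, and the $f_N$ are uniformly integrable.

By truncation and Chebyshev's inequality, any functions $0\le w_N\le Cf_N$ then satisfy

$$\frac1N\sum_iw_N(v_i,Z_i)-\mathbb Ew_N\to0\ \text{ in }L^1,\qquad \frac1N\max_iw_N(v_i,Z_i)\to0\ \text{ in probability}.\tag{D.2}$$

In particular $\bar f\to1$ in $L^1$. Since $h$ is bounded in $L^2$ under both $\mathbb P$ and $\hat{\mathbb P}$, truncating $h$ gives $\hat{\mathbb E}h-\mathbb Eh\to0$. Thus $\hat{\mathbb E}h\to b/\pi$.

**Conclusion.** Equation (D.1) and Lemma 3(a) now give $\rho_N\sim\rho_0$ and part (a). Part (b) is the Cauchy–Schwarz inequality.

For (c), put

$$w=\frac{\mathbb E[XF_0\mid v,Z]}{\mathbb EX},\qquad w'=N\,\mathbb E[1-F_1\mid v,Z].$$

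Both are at most $Cf_N$. Under $\mathbb P$ the nodes are conditionally independent given $\mathcal G$. Hence (D.2) gives

$$\bar f\;\hat{\mathbb E}[\Phi\mid\mathcal G]=\frac1N\sum_jw_j\prod_{i\ne j}\Big(1-\frac{w_i'}N\Big)=\mathbb Ew\;e^{-\mathbb Ew'}+o(1).$$

So the bounded variable $\hat{\mathbb E}[\Phi\mid\mathcal G]$ is asymptotically deterministic. As $h$ is $\mathcal G$-measurable and bounded in $L^2(\hat{\mathbb P})$, we obtain $\hat{\mathbb E}[h\Phi]-\hat{\mathbb E}h\,\hat{\mathbb E}\Phi\to0$. This is (c). ∎

## References

[1] J. D. da Silva, D. Tapias, P. Sollich and F. L. Metz, *Spectral properties, localization transition and multifractal eigenvectors of the Laplacian on heterogeneous networks*, arXiv:2408.13322.

[2] F. L. Metz and J. D. Silva, *Spectral density of dense random networks and the breakdown of the Wigner semicircle law*, Phys. Rev. Res. **2**, 043116 (2020).

[3] J. D. Silva and F. L. Metz, *Analytic solution of the resolvent equations for heterogeneous random graphs: spectral and localization properties*, J. Phys. Complex. **3**, 045012 (2022).

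[4] D. Tapias and P. Sollich, *Multifractality and statistical localization in highly heterogeneous random networks*, Europhys. Lett. **144**, 41001 (2023).

[5] J. W. Baron and T. Rogers, *Local density of states distribution and multifractal eigenvectors of weighted random networks via the cavity approach*, arXiv:2606.10915.

[6] J. Huang and B. Landon, *Spectral statistics of sparse Erdős–Rényi graph Laplacians*, Ann. Inst. H. Poincaré Probab. Stat. **56** (2020).

[7] T. Buc-d'Alché and A. Knowles, *Semilocalization for inhomogeneous random graphs*, arXiv:2604.11682.

[8] P. von Soosten and S. Warzel, *Non-ergodic delocalization in the Rosenzweig–Porter model*, Lett. Math. Phys. **109** (2019).

[9] L. Benigni, *Eigenvectors distribution and quantum unique ergodicity for deformed Wigner ensemble*, Ann. Inst. H. Poincaré Probab. Stat. **56** (2020).

[10] G. Cipolloni, L. Erdős and J. Henheik, *On a Rosenzweig–Porter-type model*, arXiv:2607.02446.

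[11] Y. V. Fyodorov, M. Shcherbina and T. Shcherbina, *Eigenvector occupation statistics and extremes in the Rosenzweig–Porter model*, arXiv:2611.12858.

[12] K. Truong and A. Ossipov, *Statistical properties of eigenvectors and eigenvalues of structured random matrices*, arXiv:1708.05345.

[13] M. V. Berry and M. Robnik, *Semiclassical level spacings when regular and chaotic orbits coexist*, J. Phys. A **17**, 2413 (1984).

[14] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields*, Wiley (2009).

[15] M. Aizenman, R. Peled, J. Schenker, M. Shamis and S. Sodin, *Matrix regularizing effects of Gaussian perturbations*, Commun. Contemp. Math. **19** (2017), arXiv:1509.01799.

[16] E. Bogomolny and M. Sieber, *Eigenfunction distribution for the Rosenzweig–Porter model*, Phys. Rev. E **98**, 032139 (2018).

[17] R. Jozsa, D. Robb and W. K. Wootters, *Lower bound for accessible information in quantum mechanics*, Phys. Rev. A **49**, 668 (1994).

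[18] S. Goldstein, J. L. Lebowitz, R. Tumulka and N. Zanghì, *On the distribution of the wave function for systems in thermal equilibrium*, J. Stat. Phys. **125** (2006).

[19] S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press (1997).

[20] B. Landon, P. Sosoe and H.-T. Yau, *Fixed energy universality of Dyson Brownian motion*, Adv. Math. **346** (2019), arXiv:1609.09011.
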